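\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Vote Delegation under Unequal Voting Weights:\\ When Does the Majority Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Vote Delegation under Unequal Voting Weights}
\institute{}
\maketitle

\begin{abstract}
Does random vote delegation help the ex-ante majority when voting weights are neither equal nor dominated by one voter? Gersbach, Schneider and Shahkar settled these two extreme cases. We show that, in their model, the general case is governed by two thresholds. Every vector of unequal voter weights has an explicit \emph{critical weight} $d^*>0$. Consider a large community made of many copies of this vector, and suppose that the total delegated weight exceeds a constant. Delegators whose weights are at most a fixed $d<d^*$ then benefit the majority, however many they are. Delegators of a common weight $d>d^*$ benefit the minority below a unique \emph{critical number} and the majority above it, apart from a window of logarithmic width. For arbitrary finite weight vectors of voters and delegators, we determine the minority's winning probability up to a factor logarithmic in that probability, with a constant that depends only on the voters' bias. Finally, we show that the majority's winning probability is not an increasing function of any measure of balance that respects transfers from heavier to lighter voters. For such measures, this answers a question of the same authors.
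\end{abstract}

\section{Introduction}

Proof-of-Stake blockchains and decentralized autonomous organizations weight votes by token holdings, and many of them let passive holders hand their weight to an active voter. Since voters are pseudonymous, a delegator may know nothing about how the recipient will vote. Delegation then has two opposite effects. It gives every voter the same additional weight on average, which evens out the weights. It also arrives in random lumps, which makes them less even.

Gersbach, Schneider and Shahkar~\cite{GSS24} study this situation for a choice between two alternatives. Each voter independently supports the \emph{ex-ante majority} $A$ with probability $p>\frac12$, and the \emph{ex-ante minority} $B$ otherwise. Each delegator picks a voter uniformly at random. Their main theorems say that delegation weakly benefits $A$ if one voter holds more than half of the weight (\emph{Dominant-Weight}, \emph{DW}), and weakly benefits $B$ if all voters have the same weight (\emph{Equal-Weight}, \emph{EW}). The reason is that these distributions minimize and maximize the probability that $A$ wins, so any change of weights moves it in a known direction. For the distributions in between, where the two effects compete, they give numerical evidence and a limit for infinitely many delegators. They also ask whether some measure of balance is monotonically related to the probability that $A$ wins.

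We treat arbitrary voter weights $w$ and delegator weights $D$ by means of a \emph{safety index} $J(w,D)$, which is the value of an explicit convex program. There are four findings.

First, for all $w$ and $D$, the probability that $B$ wins after delegation lies between $c\,e^{-J}/(1+J)$ and $e^{-J}$, where $J=J(w,D)$ and $c>0$ depends only on $p$ (Theorem~\ref{thm:index}). This tells us who gains whenever delegation changes the index by more than a logarithmic amount.

Second, every $w$ has a critical weight $d^*$, given by formula~\eqref{eq:dstar}, which vanishes exactly under \emph{EW}. If no delegator is heavier than $d^*$, the index does not fall, whatever the number of delegators, and we bound its gain explicitly (Theorem~\ref{thm:light}). As delegators of a common weight $d>d^*$ are added, the index first falls and then rises. Unless $w$ is \emph{EW}, it returns to its initial value exactly once (Theorem~\ref{thm:heavy}, where the number of delegators is a real parameter).

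Third, and this is our main result, these thresholds decide who gains in large communities (Theorem~\ref{thm:large}). Take $N$ copies of any $w$ that is not \emph{EW}, and $m$ delegators of a fixed weight $d\ne d^*$. There are constants $m_0$, $C$ and, for $d>d^*$, $\lambda^*>0$ such that the following holds for all large $N$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
\ Delegator weight\ \ & Number of delegators & \ Delegation strictly benefits\ \ \\ \hline
$d<d^*$ & $m\ge m_0$ & $A$\\ \hline
$d>d^*$ & \ $m_0\le m\le \lambda^*N-C\log N$\ \ & $B$\\ \hline
$d>d^*$ & $m\ge \lambda^*N+C\log N$ & $A$\\ \hline
\end{tabular}
\end{center}
One can take $m_0=1$ if two voter weights have an irrational ratio. The theorem also covers unequal delegators whose weights lie on the appropriate side of $d$.

Fourth, transfers of weight from heavier to lighter voters can hurt $A$. They can multiply the probability $\pi$ that $B$ wins by a factor of order $\log(1/\pi)$, and for fixed $p$ by no more (Proposition~\ref{prop:balance}). So the question of~\cite{GSS24} has a negative answer for every measure of balance that respects such transfers.

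For the design of governance rules, these results draw attention to the size of a single delegation. In the large communities just described, delegators can hurt the majority even when each is lighter than every voter. Splitting the holdings into independently delegated parts of size at most $d<d^*$ reverses this effect.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets up the model and the index. Section~\ref{sec:arbitrary} relates the index to winning probabilities. Sections~\ref{sec:light} and~\ref{sec:heavy} treat light and heavy delegators, and Section~\ref{sec:asymptotic} treats large communities. Section~\ref{sec:balance} concerns measures of balance, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Literature}\label{sec:lit}

The closest work is~\cite{GSS24}, whose model we adopt; its result on a dominant voter also appears in Shahkar's thesis~\cite{Sha22}. The model goes back to Gersbach, Mamageishvili and Schneider~\cite{GMS21}, who study delegation under private preferences among voters of equal weight. Besides the two extreme cases, \cite{GSS24} shows that, for a fixed odd number of voters, the winning probability tends to its \emph{EW} value as the number of equal delegators grows. Theorem~\ref{thm:heavy} describes the whole path to this limit at the level of the index. The extremal role of the two distributions is familiar from jury theory. Nitzan and Paroush~\cite{NP82} identify the optimal weights, and Berend et al.~\cite{Ber08} rank decision rules between the expert rule and simple majority.

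In the literature on liquid democracy, voters differ in competence and delegate to better informed neighbors. Kahng, Mackenzie and Procaccia~\cite{KMP21} and Caragiannis and Micha~\cite{CM19} show that this can be harmful. Gilbert et al.~\cite{GSSSY26} give guarantees for votes correlated by a public signal. In our setting all voters are equally competent, so a gain can only come from the change in weights.

Lower bounds that complement Chernoff's inequality have a long history for sums of independent variables; see Bahadur and Ranga Rao~\cite{BR60}, Montgomery-Smith~\cite{Mon90}, and Hahn and Klass~\cite{HK97}. Berend and Kontorovich~\cite{BK13} estimate the error exponent of optimally weighted voting up to a constant factor. Giannopoulos and Pafis~\cite{GP26} compare half-space probabilities with the Chernoff exponent for log-concave measures. The case of Theorem~\ref{thm:index} without delegators belongs to this line of work, and we claim no novelty for it. Our concern is the dependent sum created by delegation.

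We borrow several techniques: exponential tilting, its combination with a local limit theorem as in~\cite{BR60}, and the application of a variance inequality to an exponential function, which is standard in concentration of measure~\cite{BLM13}. We control martingale increments by a covering coupling in the manner of Pemantle and Peres~\cite{PP14}. The multiplier used in Section~\ref{sec:heavy} is the classical gambler's ruin exponent.

\section{The Model}\label{sec:model}

There are $n$ voters with real weights $w=[w_i]_{i=1}^n$, nonnegative and not all zero, and $m\ge0$ delegators with positive weights $D=[d_j]_{j=1}^m$. Put $W=\sum_i w_i$ and $T=\sum_j d_j$. Throughout, $p\in(\frac12,1)$ is fixed and
\[
q=1-p,\qquad \mu=p-q,\qquad \beta=\artanh\mu=\tfrac12\log(p/q).
\]
A bar denotes the average of the entries of a vector.

The votes $X_1,\dots,X_n$ are independent, with $X_i=1$ (a vote for $A$) with probability $p$ and $X_i=-1$ otherwise. Delegator $j$ picks a voter uniformly and independently, and $V_j$ denotes the vote of that voter. Given $X$, the $V_j$ are thus independent signs with mean $\bar X$. The margin of $A$ is
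\[
M=w\cdot X+D\cdot V .
\]
Ties are broken by a fair coin. With $\chi(y)=\ind_{y<0}+\frac12\ind_{y=0}$, the probability that $B$ wins after delegation is $P^d(B\mid D)=\E\chi(M)$. In conventional voting the delegators abstain, and $B$ wins with probability $P^c(B)=P(B\mid w)=\E\chi(w\cdot X)$. The probabilities for $A$ are the complementary ones.

For $s,r\in[-1,1]$ and $u\in\mathbb R$, let
\[
I(s\|r)=\frac{1+s}2\log\frac{1+s}{1+r}+\frac{1-s}2\log\frac{1-s}{1-r},
\qquad
\ell(u,r)=\log(\cosh u-r\sinh u).
\]
Here $I$ is the relative entropy between signs with means $s$ and $r$, and it is jointly convex. The function $\ell(u,r)$ equals $\log\E e^{-uY}$ for a sign $Y$ with mean $r$. It is convex in $u$ and concave in $r$. Direct computation gives, for $r=\tanh h$,
\begin{equation}\label{eq:tilt}
I(s\|r)+us=I\bigl(s\|\tanh(h-u)\bigr)-\ell(u,r),
\qquad
\ell(u,r)=\log\frac{\cosh(h-u)}{\cosh h}.
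\end{equation}
In particular $\min_s[I(s\|r)+us]=-\ell(u,r)$, and this also holds for $r=\pm1$.

Write $\Phi(s)=\sum_i I(s_i\|\mu)$. For $\lambda>0$, define
\begin{equation}\label{eq:program}
J_\lambda(w,D)=\min\Bigl\{\Phi(s)+\lambda\sum_j I(t_j\|\bar s)\ :\ s\in[-1,1]^n,\ t\in[-1,1]^m,\ w\cdot s+\lambda D\cdot t\le0\Bigr\}.
\end{equation}
The \emph{safety index} is $J(w,D)=J_1(w,D)$. It is the least entropy cost of shifting the mean votes so that $A$ loses its expected lead. The parameter $\lambda$ counts each delegator $\lambda$ times. If $\lambda=0$ or $m=0$, we drop the terms in $t$ and call the value $J(w)$. The function
\[
\Lag_\lambda(\theta,s)=\Phi(s)+\theta\, w\cdot s-\lambda\sum_j\ell(\theta d_j,\bar s)
\]
is concave in $\theta\in\mathbb R$ and strictly convex in $s\in[-1,1]^n$.

\begin{lemma}\label{lem:saddle}
For each $\lambda\ge0$, the function $\Lag_\lambda$ has a saddle point $(\theta,s)$ with value $J_\lambda(w,D)$, where $\theta>0$ and $0\le\bar s\le\mu$. With $H=\artanh\bar s$ and $t_j=\tanh(H-\theta d_j)$, the pair $(s,t)$ solves~\eqref{eq:program}, $w\cdot s+\lambda D\cdot t=0$, and
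\begin{equation}\label{eq:stationary}
s_i=\tanh(\beta-\gamma-\theta w_i),\qquad
\gamma=\frac\lambda n\sum_j\frac{\sinh\theta d_j}{\cosh\theta d_j-\bar s\sinh\theta d_j}.
\end{equation}
If $w$ is EW and $\lambda m=0$, then $\bar s=0$ and $J_\lambda=n\log\cosh\beta$. Otherwise $\bar s>0$ and $J_\lambda<n\log\cosh\beta$.
\end{lemma}

\begin{proof}
The program is convex, and the point with all coordinates $-\frac12$ is strictly feasible with finite cost. So a minimizer $(s,t)$ has a Lagrange multiplier $\theta\ge0$. The unique unconstrained minimizer has all coordinates $\mu$ and is infeasible. Hence $\theta>0$ and the constraint is tight.

Minimizing the Lagrangian over $t$ gives $\Lag_\lambda(\theta,\cdot)$, so $s$ minimizes this function, with value $J_\lambda$. Since $\Phi$ has infinite slope at the boundary, $s$ is interior. Stationarity gives~\eqref{eq:stationary}, and~\eqref{eq:tilt} gives the formula for $t$. Moreover $\partial_\theta\Lag_\lambda=w\cdot s+\lambda D\cdot t=0$, so $(\theta,s)$ is a saddle point. As $\gamma\ge0$, we have $\bar s\le\mu$.

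The origin is feasible with cost $n\log\cosh\beta$, and
\begin{equation}\label{eq:phi}
\Phi(s)=n\log\cosh\beta+\sum_i I(s_i\|0)-\beta n\bar s .
\end{equation}
Therefore $\beta n\bar s\ge\sum_i I(s_i\|0)+\lambda\sum_jI(t_j\|\bar s)\ge0$. If $\bar s=0$, this forces $s=0$, so $w$ is \emph{EW}. It also forces $\lambda m=0$, since each $t_j$ is then negative. Conversely, if $w$ is \emph{EW} and $\lambda m=0$, the $s_i$ are equal and $w\cdot s=0$, so $s=0$. If $\bar s>0$, the origin is not optimal, by strict convexity of $\Phi$.\qed
\end{proof}

Without delegators, the multiplier is the unique root $\theta_0$ of $\sum_i w_i\tanh(\beta-\theta w_i)=0$, and
\begin{equation}\label{eq:dual}
J(w)=\max_{\theta\ge0}\sum_i\log\frac{\cosh\beta}{\cosh(\beta-\theta w_i)} .
\end{equation}
We define the \emph{critical weight} of $w$ by
\begin{equation}\label{eq:dstar}
d^*=\frac{2H_0}{\theta_0},\qquad\text{where}\quad \tanh H_0=\frac1n\sum_i\tanh(\beta-\theta_0w_i).
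\end{equation}
By Lemma~\ref{lem:saddle}, $d^*\ge0$, with equality exactly under \emph{EW}. Linearizing $\tanh$ shows that, as $p\downarrow\frac12$, the critical weight tends to twice the variance of the voter weights divided by their mean.

\begin{example}\label{ex:two}
Let half of the voters have weight $10$ and half have weight $20$, and let $p=\frac{11}{15}$. For $\theta_0=\frac1{20}\log\frac{11}6$, the two values of $\tanh(\beta-\theta_0w_i)$ are $\frac15$ and $-\frac1{10}$, so $\theta_0$ is the required root. Thus $\tanh H_0=\frac1{20}$ and
\[
d^*=\frac{20\log(21/19)}{\log(11/6)}\approx3.30 .
\]
\end{example}

\section{Delegation under an Arbitrary Weight Distribution}\label{sec:arbitrary}

The next theorem shows that the index determines the minority's chances. Its constant does not depend on the number of agents or on their weights.

\begin{theorem}\label{thm:index}
There is $c_p>0$, depending only on $p$, such that for all $n\ge1$, $m\ge0$, $w$ and $D$,
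\[
c_p\,\frac{e^{-J(w,D)}}{1+J(w,D)}\ \le\ P^d(B\mid D)\ \le\ e^{-J(w,D)} .
\]
\end{theorem}

\begin{proof}
Write $J=J(w,D)$, let $(\theta,s,t,\gamma)$ be as in Lemma~\ref{lem:saddle} with $\lambda=1$, and put $L_\theta(y)=\sum_j\ell(\theta d_j,y)$. This function is concave with $L_\theta'(\bar s)=-n\gamma$. Hence
\[
P^d(B\mid D)\le\E e^{-\theta M}=\E e^{-\theta w\cdot X+L_\theta(\bar X)}
\le e^{L_\theta(\bar s)+n\gamma\bar s}\prod_i\E e^{-(\gamma+\theta w_i)X_i}.
\]
By~\eqref{eq:tilt} and~\eqref{eq:stationary}, the right side equals $e^{-\Lag_1(\theta,s)}=e^{-J}$. This is the upper bound.

For the lower bound we keep $(s,t)$ but choose a new $\theta$. Positive constants $c,C$ depend only on $p$. Let $P$ be the law of $(X,V)$ and $\pi=P(M\le0)$, so that $P^d(B\mid D)\ge\pi/2$. Since $\pi\ge q^n$, we may assume that $n$ is larger than any given constant. We may also assume $\pi<\frac12$.

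Let $Z=\E e^{-\theta M}$ and $Q=Z^{-1}e^{-\theta M}P$. As $\theta$ runs from $0$ to $\infty$, the probability $Q(M\le0)$ moves continuously from $\pi$ to $1$. Fix $\theta>0$ with $Q(M\le0)=\frac12$. Then
\begin{equation}\label{eq:pi}
\pi=Z\varepsilon,\qquad\text{where}\quad\varepsilon=\E_Q\bigl[e^{\theta M}\ind_{M\le0}\bigr].
\end{equation}
We have $\frac12=Q(M>0)\le1/Z$ and $Z\ge q^ne^{\theta(W+T)}$, which gives
\begin{equation}\label{eq:thetaT}
\theta T\le Cn .
\end{equation}
It suffices to show that $Z\ge ce^{-J}$ and $\varepsilon\ge c/(1+J)$.

\medskip\noindent\emph{Step 1: the bound on $Z$.}
On $[-1,1]$ we have $|L_\theta|\le\theta T$. On $[-1,p]$ we have $|L_\theta'|\le\theta T/q$ and $|L_\theta''|\le\theta T/q^2$, because $\tanh\theta d_j\le\min(1,\theta d_j)$. With~\eqref{eq:thetaT}, this yields
\[
L_\theta(y)\ge L_\theta(\bar s)+L'_\theta(\bar s)(y-\bar s)-Cn(y-\bar s)^2\qquad(-1\le y\le1).
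\]
For $y\le p$ this is Taylor's theorem. For $y>p$ it holds because $y-\bar s\ge p-\mu=q$.

Under the product law with means $s_i$, the average $\bar X$ has mean $\bar s$ and variance at most $1/n$. Changing to this law and using Jensen's inequality and then~\eqref{eq:tilt}, we get
\begin{align*}
\log Z&\ge-\Phi(s)-\theta\,w\cdot s+L_\theta(\bar s)-C\\
&\ge-\Phi(s)-\sum_jI(t_j\|\bar s)-\theta(w\cdot s+D\cdot t)-C=-J-C .
\end{align*}

\noindent\emph{Step 2: the structure of $Q$.}
Put $\xi_i=(1+X_i)/2$, $K=\sum_i\xi_i$, $x=K/n$, $o_i=\frac pq e^{-2\theta w_i}$ and $z_j=e^{-2\theta d_j}$. Then
\[
Q(\xi)\propto\Pi(K)\prod_i o_i^{\xi_i},\qquad \Pi(k)=\prod_j\Bigl(1-\frac kn(1-z_j)\Bigr),
\]
and $\Pi$ is positive and log-concave on $\{0,\dots,n\}$. Given $\xi$, the $V_j$ are independent under $Q$, and $V_j=1$ has probability
\[
b_j(x)=\frac{xz_j}{1-x+xz_j}.
\]
Let $\eta=\frac1n\sum_j(1-z_j)$ and $u_i=2\theta w_i+\eta$. By~\eqref{eq:thetaT}, $\eta\le C$. Since $\Pi(k+1)/\Pi(k)\le e^{-\eta}$, the $Q$-probability of $\xi_i=1$, given the votes of any set of other voters, is at most
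\[
a_i=\frac{pe^{-u_i}}{q+pe^{-u_i}}\le p .
\]
So $K$ is stochastically dominated by a binomial variable with parameters $n$ and $p$. With $x_0=1-q/2$, Hoeffding's inequality gives $Q(x>x_0)\le e^{-cn}$. Define
\[
S_1=\sum_i\min(u_i,1)^2,\qquad S_2=\sum_j(1-z_j)^2\le n\eta\le Cn .
\]

\noindent\emph{Step 3: $S_1+S_2\le C(1+J)$.}
Consider the affinity $\rho=\sum\sqrt{PQ}$, summed over all values of $(X,V)$. By Step~1,
\[
\rho=\sqrt Z\,\E_Qe^{\theta M/2}\ge\tfrac12\sqrt Z\ge ce^{-J/2}.
\]
The affinity of two Bernoulli laws with parameters $a,b$ is at most $\sqrt{1-(a-b)^2}\le e^{-(a-b)^2/2}$. Sum out the delegators, which contributes a factor of at most one, and then the voters one at a time. Since $p-a_i\ge pq(1-e^{-u_i})$, we get $\rho\le e^{-cS_1}$.

Next, $x-b_j(x)\ge x(1-x)(1-z_j)$. So for $x\in[\frac12,x_0]$ the delegators contribute a factor of at most $e^{-cS_2}$. By the Cauchy--Schwarz and Hoeffding inequalities, the other values of $x$ contribute at most $P(x\notin[\frac12,x_0])^{1/2}\le2e^{-cn}$ to $\rho$. As $S_2\le Cn$, we get $\rho\le3e^{-cS_2}$. The three bounds on $\rho$ prove the claim.

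\medskip
Now let $g=\min(1,e^{\theta M/2})$. Steps 4 and 5 will show that
\begin{equation}\label{eq:poincare}
\Var_Q g\le C(S_1+S_2)\,\varepsilon+(n+1)e^{-cn}.
\end{equation}
This completes the proof. Indeed, suppose $\varepsilon<\frac18$, as otherwise we are done. Then $\E_Q[g\mid M\le0]\le\sqrt{2\varepsilon}\le\frac12$, while $g=1$ on $\{M>0\}$. Thus $\Var_Qg\ge\frac1{16}$, and for large $n$, \eqref{eq:poincare} and Step~3 give $\varepsilon\ge c/(1+J)$.

To prove~\eqref{eq:poincare}, put $G(\xi)=\E_Q[g\mid\xi]$ and $\varepsilon(\xi)=\E_Q[e^{\theta M}\ind_{M\le0}\mid\xi]$. We use the decomposition $\Var_Qg=\E_Q\Var_Q(g\mid\xi)+\Var_QG$. If the margin increases from $M$ to $M+\delta$, the increment $\partial g$ of $g$ satisfies
\begin{equation}\label{eq:increment}
(\partial g)^2\le e^{\theta M}\ind_{M\le0}\,(e^{\theta\delta/2}-1)^2 .
\end{equation}

\noindent\emph{Step 4: the variance due to the delegators.}
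The Efron--Stein inequality~\cite{BLM13} bounds the variance of a function of independent variables by the sum of its expected variances in the single variables. Together with~\eqref{eq:increment}, it gives, for $x\le x_0$,
\[
\Var_Q(g\mid\xi)\le\varepsilon(\xi)\sum_jb_j(x)(z_j^{-1/2}-1)^2\le\frac{S_2\,\varepsilon(\xi)}{1-x_0}.
\]
Hence $\E_Q\Var_Q(g\mid\xi)\le CS_2\varepsilon+e^{-cn}$.

\medskip\noindent\emph{Step 5: the variance due to the voters.}
For $\xi_i=0$, let $\partial_iG(\xi)$ be the increment of $G$ when $\xi_i$ is changed to $1$. We first show that
\begin{equation}\label{eq:voters}
\Var_QG\le\sum_ia_i\,\E_Q\bigl[\ind_{\xi_i=0}(\partial_iG)^2\bigr].
\end{equation}
Order the voters so that $w_1\ge\dots\ge w_n$, and condition on $\xi_1,\dots,\xi_{i-1}$, with sum $k_0$. Let $U_0$ and $U_1$ have the law of $\{l>i:\xi_l=1\}$ given $\xi_i=0$ and given $\xi_i=1$. Their sizes have laws proportional to $\sigma_k\Pi(k_0+k)$ and $\sigma_k\Pi(k_0+k+1)$, where $\sigma_k$ is the $k$th elementary symmetric polynomial in $o_{i+1},\dots,o_n$. Both $\Pi$ and, by Newton's inequalities, $(\sigma_k)$ are log-concave. Comparing likelihood ratios gives $|U_1|\le|U_0|\le|U_1|+1$ in the stochastic order, and the quantile coupling realizes both inequalities at once.

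Given its size, each set has the law of independent Bernoulli variables with odds $o_l$ conditioned on their sum. By Efron's theorem~\cite{Efr65}, this conditional law increases stochastically with the sum. We can therefore couple the sets so that $U_1\subseteq U_0$ and $|U_0\setminus U_1|\le1$.

The function $G$ depends only on $w\cdot\xi$ and $K$, and is nondecreasing in both. In the coupling, passing from $(\xi_i=0,U_0)$ to $(\xi_i=1,U_1)$ adds voter $i$ and removes at most one voter, who is not heavier. So $G$ does not decrease, and it increases by at most $\partial_iG$. Consequently
\[
0\le\E_Q[G\mid\xi_{<i},\xi_i=1]-\E_Q[G\mid\xi_{<i},\xi_i=0]\le\E_Q[\partial_iG\mid\xi_{<i},\xi_i=0].
\]
The conditional variance of the $i$th increment of the martingale $\E_Q[G\mid\xi_{\le i}]$ is $\alpha(1-\alpha)$ times the square of the middle term, where $\alpha=Q(\xi_i=1\mid\xi_{<i})\le a_i$. Jensen's inequality and summation over $i$ give~\eqref{eq:voters}.

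Now fix $\xi$ with $\xi_i=0$ and $x\le x_0$. For large $n$ we have $x'=x+\frac1n\le1-\frac q4$. We obtain the law of $V$ at $x'$ from its law at $x$ by switching each $V_j=-1$ to $1$ independently with probability
\[
\nu_j=\frac{b_j(x')-b_j(x)}{1-b_j(x)}=\frac{z_j}{n(1-x)(1-x'+x'z_j)}\le\frac{Cz_j}n .
\]
Together with the change of $\xi_i$, this raises the margin by $\delta$, where $e^{\theta\delta/2}=e^{\theta w_i}\Gamma$ and $\Gamma$ is the product of $z_j^{-1/2}$ over the switched delegators. Given any value of $V$,
\[
1\le\E\Gamma\le\prod_j\bigl(1+\nu_j(z_j^{-1/2}-1)\bigr)\le e^{C\eta},\qquad
\frac{\E\Gamma^2}{(\E\Gamma)^2}\le\prod_j\bigl(1+\nu_j(z_j^{-1/2}-1)^2\bigr)\le e^{CS_2/n}.
\]
Since $\eta$ and $S_2/n$ are bounded, $\E(\Gamma-1)^2\le C(\eta^2+S_2/n)$. Using $a_i\le o_i$ and $\eta\le C\min(u_i,1)$, we find
\[
a_i\,\E(e^{\theta w_i}\Gamma-1)^2\le\frac pq\,\E(\Gamma-e^{-\theta w_i})^2\le C\bigl(\min(u_i,1)^2+S_2/n\bigr).
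\]
By~\eqref{eq:increment} and Jensen's inequality, $a_i(\partial_iG(\xi))^2$ is at most $\varepsilon(\xi)$ times the last expression. For $x>x_0$ we use $|\partial_iG|\le1$. Then~\eqref{eq:voters} gives $\Var_QG\le C(S_1+S_2)\varepsilon+ne^{-cn}$. With Step~4, this proves~\eqref{eq:poincare}.\qed
\end{proof}

Applying the theorem with and without delegators gives
\begin{equation}\label{eq:ratio}
\frac{c_p}{1+J(w,D)}\,e^{J(w)-J(w,D)}\ \le\ \frac{P^d(B\mid D)}{P^c(B)}\ \le\ \frac{1+J(w)}{c_p}\,e^{J(w)-J(w,D)} .
\end{equation}
So delegation strictly benefits $A$ if it raises the index by more than $\log((1+J(w))/c_p)$, and strictly benefits $B$ if it lowers the index by more than this amount. The next two sections determine the direction in which the index moves.

\section{Delegation by Light Delegators}\label{sec:light}

Delegators interact through the voters: the more voters support $B$, the more likely every delegator is to pick one of them. A delegator who helps $A$ when acting alone might therefore be expected to do harm as part of a large group. The following inequality rules this out at the level of the index.

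\begin{lemma}\label{lem:key}
Let $\theta>0$, $b\in\mathbb R$, $h_i=b-\theta w_i$ and $r_i=\tanh h_i$. Suppose that $w\cdot r\ge0$ and $\bar r=\tanh H$ with $H>0$. Then for all $\tau\ge0$ and all $s\in[-1,1]^n$ with $\bar s=\tanh\tau H$,
\[
\sum_iI(s_i\|r_i)+(\tau-1)\,\theta\,w\cdot(s-r)\ \ge\ R(\tau):=\sum_iI(\tanh\tau h_i\|r_i).
\]
\end{lemma}

\begin{proof}
Put $\kappa=\bar s/\bar r$ and, for $0\le y<1$,
\[
\psi(y)=(1-\tau)\bigl(\tanh(\tau\artanh y)-\kappa y\bigr).
\]
The derivative of $\tanh(\tau\artanh y)$ at $y=\tanh v$ is $\tau\cosh^2v/\cosh^2\tau v$. It is nondecreasing in $v\ge0$ if $\tau\le1$, and nonincreasing if $\tau\ge1$. So $\psi$ is convex. It vanishes at $0$ and $\bar r$, hence it is nonpositive on $[0,\bar r]$ and nonnegative on $[\bar r,1)$. This gives $|h_i|\psi(|r_i|)\ge H\psi(|r_i|)$ for each $i$. By Jensen's inequality and $\frac1n\sum_i|r_i|\ge\bar r$,
\begin{equation}\label{eq:tanh}
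(1-\tau)\sum_ih_i(\tanh\tau h_i-\kappa r_i)=\sum_i|h_i|\,\psi(|r_i|)\ge nH\,\psi\Bigl(\frac1n\sum_i|r_i|\Bigr)\ge0 .
\end{equation}

Since $\theta w_i+h_i=b$ and $\bar s=\kappa\bar r$, we have $\theta\,w\cdot s+h\cdot s=\kappa(\theta\,w\cdot r+h\cdot r)$. Therefore
\begin{align*}
(\tau-1)\,\theta\,w\cdot(s-r)&=(\tau-1)(\kappa-1)\,\theta\,w\cdot r+(1-\tau)(h\cdot s-\kappa\,h\cdot r)\\
&\ge(1-\tau)\sum_ih_i(s_i-\tanh\tau h_i),
\end{align*}
where we used $(\tau-1)(\kappa-1)\ge0$ and~\eqref{eq:tanh}. By~\eqref{eq:tilt}, the expression $I(s_i\|r_i)+(1-\tau)h_is_i$ is smallest at $s_i=\tanh\tau h_i$. Summing over $i$ proves the lemma.\qed
\end{proof}

\begin{theorem}\label{thm:light}
Let $w$ be any weight vector that is not EW, let $m\ge1$, and suppose $d_j\le d^*$ for all $j$. Then
\[
J(w,D)-J(w)\ \ge\ \Delta:=pq\,\theta_0^2\,\min\Bigl\{\frac{n(d^*)^2}4,\ \sum_jd_j(d^*-d_j)\Bigr\}.
\]
Consequently $P^d(B\mid D)\le c_p^{-1}(1+J(w))\,e^{-\Delta}\,P^c(B)$.
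\end{theorem}

\begin{proof}
Let $h_i=\beta-\theta_0w_i$ and $r_i=\tanh h_i$, so that $w\cdot r=0$ and $\bar r=\tanh H_0>0$. Let $s$ belong to the saddle point of $\Lag_1$, and write $\bar s=\tanh\tau H_0$ with $\tau\ge0$. The saddle property and~\eqref{eq:tilt} give
\[
J(w,D)\ge\Lag_1(\tau\theta_0,s)=\Phi(s)+\tau\theta_0\,w\cdot s+U(\tau),\qquad
U(\tau)=\sum_j\log\frac{\cosh\tau H_0}{\cosh\tau(H_0-\theta_0d_j)} .
\]
Again by~\eqref{eq:tilt}, $\Phi(s)+\theta_0\,w\cdot s=J(w)+\sum_iI(s_i\|r_i)$. Lemma~\ref{lem:key} now yields
\[
J(w,D)-J(w)\ge R(\tau)+U(\tau).
\]
The assumption $d_j\le d^*$ says that $|H_0-\theta_0d_j|\le H_0$, so $U$ is nonnegative and nondecreasing. As $R\ge0=R(1)$, it suffices to bound $R+U$ on $[0,1]$.

On $[-\beta,\beta]$, the second derivative of $\log\cosh$ is at least $1-\mu^2=4pq$. Since $H_0\le\beta$,
\[
U(\tau)\ge2pq\,\tau^2\sum_j\bigl(H_0^2-(H_0-\theta_0d_j)^2\bigr)=2pq\,\tau^2\theta_0^2\sum_jd_j(d^*-d_j).
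\]
Likewise, for $0\le v\le\beta$,
\[
I(\tanh\tau v\|\tanh v)=\log\cosh v-\log\cosh\tau v-(1-\tau)v\tanh\tau v\ge2pq(1-\tau)^2v^2 .
\]
The numbers $\max(h_i,0)$ lie in $[0,\beta]$, and their average is at least $H_0$ by concavity of $\tanh$ on $[0,\infty)$. Hence $R(\tau)\ge2pq(1-\tau)^2nH_0^2$. We conclude with $H_0=\theta_0d^*/2$ and $\tau^2+(1-\tau)^2\ge\frac12$. The last statement follows from~\eqref{eq:ratio}.\qed
\end{proof}

\section{Delegation by Heavy Delegators}\label{sec:heavy}

Fix $w$ and $d>0$, and let $F(\lambda)=J_\lambda(w,[d])$ for real $\lambda\ge0$. Thus $F(0)=J(w)$. This one function bounds the index for unequal delegators as well:
\begin{equation}\label{eq:compare}
J(w,D)\ge F(T/d)\ \text{ if all }d_j\le d,\qquad J(w,D)\le F(T/d)\ \text{ if all }d_j\ge d .
\end{equation}
For the first inequality, convexity gives $\sum_jI(t_j\|\bar s)\ge\sum_j\frac{d_j}dI(t_j\|\bar s)\ge\frac TdI(\frac{D\cdot t}T\|\bar s)$. For the second, take all $t_j$ equal and use $m\le T/d$. In particular, $F(m)$ is the index with $m$ delegators of weight $d$.

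The next theorem shows that $F$ changes direction at most once, and that $d^*$ separates the two possible shapes.

\begin{theorem}\label{thm:heavy}
For every $w$ and $d>0$, the function $F$ is smooth on $[0,\infty)$ and tends to $n\log\cosh\beta$.
\begin{enumerate}
\item[(a)] If $d\le d^*$, then $F'>0$ on $(0,\infty)$.
\item[(b)] If $d>d^*$, there is $\lambda_0>0$ such that $F'<0$ on $[0,\lambda_0)$ and $F'>0$ on $(\lambda_0,\infty)$. If $w$ is EW, then $F(\lambda)<F(0)$ for all $\lambda>0$. Otherwise there is a unique \emph{critical number} $\lambda^*>\lambda_0$ such that $F<F(0)$ on $(0,\lambda^*)$ and $F>F(0)$ on $(\lambda^*,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The derivative.} Consider the Hessian of $\Lag_\lambda$ in $(\theta,s)$ at the saddle point. Its block in $s$ is positive definite. If $\lambda>0$, then $\partial_\theta^2\Lag_\lambda<0$. If $\lambda=0$, this entry is zero and the vector of mixed derivatives is $w\ne0$. In both cases the Schur complement is negative, so the Hessian is invertible. By the implicit function theorem, the stationary point extends smoothly to nearby $\lambda\ge0$. Stationary points are saddle points, and all saddle points of $\Lag_\lambda$ have the value $F(\lambda)$. Hence $F$ is smooth and, in the notation of Lemma~\ref{lem:saddle},
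\[
F'(\lambda)=-\ell(\theta d,\bar s)=\log\frac{\cosh H}{\cosh(H-\theta d)} .
\]
This has the sign of $2H-\theta d$. In particular, $F'(0)$ has the sign of $d^*-d$.

\medskip\noindent\emph{The limit.} At the optimum, $|t|\le W/(\lambda d)$ and $\lambda I(t\|\bar s)\le n\log\cosh\beta$. Pinsker's inequality $I(t\|\bar s)\ge(t-\bar s)^2/2$ shows that $\bar s\to0$ as $\lambda\to\infty$. By~\eqref{eq:phi} and Lemma~\ref{lem:saddle}, $F(\lambda)\to n\log\cosh\beta$.

\medskip\noindent\emph{Every zero of $F'$ is a strict global minimum.} Suppose that $F'(\lambda)=0$ for some $\lambda\ge0$. Denote the saddle point by $(\theta,r)$, with $\bar r=\tanh H$ and $\gamma$ as in~\eqref{eq:stationary}. Then $\theta d=2H>0$ and $t=-\tanh H$, so
\[
\theta\,w\cdot r=2\lambda H\tanh H\ge0,\qquad n\gamma=\lambda\sinh2H,\qquad F(\lambda)=\Phi(r)+\theta\,w\cdot r .
\]
Take any $\lambda'\ge0$, let $s$ belong to its saddle point, and write $\bar s=\tanh\tau H$ with $\tau\ge0$. Since $\ell(\tau\theta d,\bar s)=0$, we have
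\begin{align}
F(\lambda')\ge\Lag_{\lambda'}(\tau\theta,s)&=\Phi(s)+\tau\theta\,w\cdot s\label{eq:test}\\
&=F(\lambda)+\sum_iI(s_i\|r_i)+(\tau-1)\,\theta\,w\cdot s-n\gamma(\bar s-\bar r).\notag
\end{align}
The last equality is~\eqref{eq:tilt} with $u=\gamma+\theta w_i$, applied to $s_i$ and to $r_i$. By concavity of $\tanh$ on $[0,\infty)$,
\[
n\gamma(\bar s-\bar r)\le\lambda\sinh2H\cdot\frac{(\tau-1)H}{\cosh^2H}=(\tau-1)\,\theta\,w\cdot r .
\]
Lemma~\ref{lem:key}, with $b=\beta-\gamma$, now gives
\[
F(\lambda')-F(\lambda)\ge\sum_iI(s_i\|r_i)+(\tau-1)\,\theta\,w\cdot(s-r)\ge R(\tau)\ge0 .
\]
Suppose $F(\lambda')=F(\lambda)$. Then $R(\tau)=0$, which forces $\tau=1$ because $r\ne0$, and then $s=r$. Equality in~\eqref{eq:test} means that $\theta$ maximizes $\Lag_{\lambda'}(\cdot,r)$. Thus $w\cdot r=\lambda'd\tanh H$, and $\lambda'=\lambda$.

\medskip\noindent\emph{The shape.} It follows that $F'$ has at most one zero. If $F'(0)>0$, it has none, since $F$ would exceed $F(0)$ there. If $F'(0)=0$, then $0$ is the strict minimum and $F'>0$ afterwards. This proves (a). If $F'(0)<0$, then $F'$ has a zero $\lambda_0$, because $\lim F\ge F(0)$, and $F'$ is positive beyond it. By Lemma~\ref{lem:saddle}, $\lim F=F(0)$ exactly under \emph{EW}. This proves (b).\qed
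\end{proof}

\section{Asymptotic Behavior of Delegation}\label{sec:asymptotic}

We now turn these results into strict inequalities between winning probabilities. Let $w^{(N)}$ consist of $N$ copies of each entry of $w$. Repeating a stationary point of $\Lag_{\lambda/N}$ gives a stationary point for $w^{(N)}$. So $\theta_0$, $H_0$ and $d^*$ do not depend on $N$, and the function $F$ of $w^{(N)}$ is $\lambda\mapsto NF(\lambda/N)$.

\begin{theorem}\label{thm:large}
Fix $p\in(\frac12,1)$, a weight vector $w$ that is not EW, and a positive $d\ne d^*$. There are $T_0$, $C$ and $N_0$ such that the following holds for the voters $w^{(N)}$, for all $N\ge N_0$ and all $D$ of total weight $T\ge T_0$.
\begin{enumerate}
\item[(a)] If $d<d^*$ and all $d_j\le d$, then $P^d(A\mid D)>P^c(A)$.
\item[(b)] If $d>d^*$, all $d_j\ge d$ and $T/d\le\lambda^*N-C\log N$, then $P^d(A\mid D)<P^c(A)$.
\item[(c)] If $d>d^*$, all $d_j\le d$ and $T/d\ge\lambda^*N+C\log N$, then $P^d(A\mid D)>P^c(A)$.
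\end{enumerate}
If two entries of $w$ have an irrational ratio, then any $T_0>0$ will do, with $N_0$ depending on $T_0$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $p$, $w$ and $d$.

\medskip\noindent\emph{The case $T>\log^2N$.} All indices are $O(N)$ by Lemma~\ref{lem:saddle}. By~\eqref{eq:ratio}, it suffices to show that the index moves by at least $2\log N$ in the claimed direction. In (a), Theorem~\ref{thm:light} gives a gain of at least $c\min(N,T)$. For $d>d^*$, Theorem~\ref{thm:heavy} gives $F'(0)<0<F'(\lambda^*)$ and hence
\begin{align*}
F(0)-F(\lambda)&\ge c\min(\lambda,\lambda^*-\lambda)&&(0\le\lambda\le\lambda^*),\\
F(\lambda)-F(0)&\ge c\min(\lambda-\lambda^*,1)&&(\lambda\ge\lambda^*).
\end{align*}
Take $\lambda=T/(dN)$, multiply by $N$ and use~\eqref{eq:compare}. For large $C$ and $N$, this proves (b) and (c).

\medskip\noindent\emph{The case $T\le\log^2N$.} For large $N$, only (a) and (b) can occur. We claim that, uniformly in $D$,
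\begin{equation}\label{eq:few}
\log\frac{P^d(B\mid D)}{P^c(B)}=\Lambda+O(1),\qquad\Lambda=\sum_j\log\frac{\cosh(H_0-\theta_0d_j)}{\cosh H_0},
\end{equation}
and that $O(1)$ can be replaced by $o(1)$ if two weights have an irrational ratio. Each summand of $\Lambda$ is a strictly convex function of $d_j$ that vanishes at $0$ and $d^*$. So $\Lambda\le-cT$ in (a) and $\Lambda\ge cT$ in (b), and the theorem follows from the claim.

Let $Y=w^{(N)}\cdot X$, and let $Q_0=e^{NJ(w)-\theta_0Y}P$ be the tilted law of $X$. Under $Q_0$ the votes are independent, $\bar X$ has mean $\tanh H_0$, and $Y$ is a sum of $N$ independent copies of a bounded variable with mean zero and variance $v>0$. The local limit theorem states that, uniformly in $u$,
\[
\sqrt{2\pi vN}\,Q_0(u<Y\le u+a)=a\,e^{-u^2/(2vN)}+o(1).
\]
This holds for every fixed $a>0$ if the summands are non-lattice~\cite{Sto65}, and for $a$ equal to their maximal span otherwise~\cite{GK54}. They are non-lattice if two weights have an irrational ratio. With $f(u)=e^{\theta_0u}\chi(u)$, we have
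\[
\E\chi(Y+y)=e^{-NJ(w)-\theta_0y}\,\E_{Q_0}f(Y+y).
\]
Bound $f$ above and below by step functions on intervals of length $a$, whose values are summable. It follows that $\sqrt N\,\E_{Q_0}f(Y+y)$ stays between two positive constants for $|y|\le\log^2N$ and large $N$. In the non-lattice case we can let $a\to0$, and it converges uniformly to a positive constant. Therefore $P^c(B)\ge ce^{-NJ(w)}/\sqrt N$ and
\begin{equation}\label{eq:shift}
\E\chi(Y+y)=e^{-\theta_0y+O(1)}P^c(B)\qquad(|y|\le\log^2N),
\end{equation}
with $o(1)$ in place of $O(1)$ in the non-lattice case.

Let $\mathcal E$ be the event that $Y\le T$ and $|\bar X-\tanh H_0|>N^{-1/3}$. By Hoeffding's inequality under $Q_0$,
\[
P(\mathcal E)\le2e^{-NJ(w)+\theta_0T-cN^{1/3}}=o\bigl(e^{\Lambda}P^c(B)\bigr),
\]
since $\Lambda\ge-\theta_0T$. Generate each $V_j$ by comparing an independent uniform variable with $(1+\bar X)/2$. Use the same uniform variables to generate signs $V_j^\pm$ with means $\tanh H_0\pm N^{-1/3}$, which are independent of $X$. Outside $\mathcal E$,
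\[
\chi(Y+D\cdot V^+)\le\chi(M)\le\chi(Y+D\cdot V^-).
\]
Finally,
\[
\log\E e^{-\theta_0D\cdot V^\pm}=\sum_j\ell(\theta_0d_j,\tanh H_0\pm N^{-1/3})=\Lambda+O(TN^{-1/3}).
\]
Taking expectations and applying~\eqref{eq:shift} with $y=D\cdot V^\pm$ proves~\eqref{eq:few}.\qed
\end{proof}

\begin{example}
Take the community of Example~\ref{ex:two} with many voters and at least a sufficiently large constant number of delegators. If each delegator has weight at most $3$, delegation benefits $A$. If each has weight $4$, it benefits $B$ until their number approaches a fixed positive multiple of the number of voters. This happens although every delegator has less than half the weight of the lightest voter.
\end{example}

\section{Measures of Balance}\label{sec:balance}

Call $\omega'$ \emph{more balanced} than $\omega$ if $\omega'$ is an average of permutations of $\omega$. Equivalently, up to order, $\omega'$ arises from $\omega$ by transfers from heavier to lighter voters that do not reverse their order. A measure of balance \emph{respects transfers} if it is at least as large at $\omega'$ as at $\omega$ for all such pairs. The negatives of the four statistics examined in~\cite{GSS24} (Gini, variance, Theil and Hoover) have this property.

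\begin{proposition}\label{prop:balance}
\begin{enumerate}
\item[(a)] The index $J(\omega)$ is scale invariant and respects transfers. If $\omega'$ is more balanced than $\omega$, then
\[
P(B\mid\omega')\le c_p^{-1}\Bigl(1+\log\frac1{P(B\mid\omega)}\Bigr)P(B\mid\omega).
\]
\item[(b)] For every $k\ge2$ there are pairs with $\omega'$ more balanced than $\omega$ for which $P(B\mid\omega)$ and $P(B\mid\omega')$ are arbitrarily close to $q^k$ and $(1+kp)q^k$, respectively.
\end{enumerate}
Hence the factor in (a) has the optimal order, and there is no measure of balance respecting transfers of which $P(A\mid\omega)$ is a nondecreasing function for every $n$.
\end{proposition}

\begin{proof}
(a) For each $\theta$, the sum in~\eqref{eq:dual} is symmetric and concave in the weights, so $J(\omega')\ge J(\omega)$. Rescaling the weights only rescales $\theta$. Theorem~\ref{thm:index} gives
\[
P(B\mid\omega')\le e^{-J(\omega)}\le c_p^{-1}(1+J(\omega))P(B\mid\omega)
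\quad\text{and}\quad J(\omega)\le\log\frac1{P(B\mid\omega)} .
\]

(b) Let $\omega$ have $k$ voters of weight $1$, one voter of weight $0$, and $L$ small voters of weight $y/(\mu L)$, where $y=k-2+\frac1{k+1}$. Obtain $\omega'$ by giving each of the first $k+1$ voters the weight $\frac k{k+1}$. As $L\to\infty$, the margin of the small voters tends to $y$ in probability.

If $a$ of the first $k$ voters support $A$, the limiting margin under $\omega$ is $2a-2+\frac1{k+1}$. It is negative for $a=0$ and positive otherwise. If $a$ of the first $k+1$ voters support $A$, the limiting margin under $\omega'$ is $(2k(a-1)-1)/(k+1)$. It is negative for $a\le1$ and positive otherwise. The two probabilities thus tend to $q^k$ and $q^{k+1}+(k+1)pq^k=(1+kp)q^k$.\qed
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conclusion}

Unequal voter weights alone do not make delegation beneficial. For large communities with a fixed unequal weight profile, and under the conditions of Theorem~\ref{thm:large}, we reach two conclusions.
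\begin{enumerate}
\item A cap below $d^*$ on the size of each independent delegation makes delegation benefit the majority, with no need to limit the number of delegators.
\item No cap above $d^*$ gives this guarantee. Equal delegators heavier than $d^*$ benefit the minority until their number approaches $\lambda^*N$, and the majority once it has passed this value.
\end{enumerate}

Some cases remain undecided. Inequality~\eqref{eq:ratio} does not identify the winner when the index changes by only a logarithmic amount. In particular, it does not replace the exact inequalities of~\cite{GSS24} for the two extreme distributions. Theorem~\ref{thm:large} leaves out the case $d=d^*$ and a window of width $O(\log N)$ around the critical number. Can this window be reduced to constant width? When delegator weights lie on both sides of $d^*$, Theorem~\ref{thm:index} still applies, but we have not determined how often the effect can change sign as their number grows. It would also be interesting to find the critical weight when delegators prefer voters with large stakes.

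\appendix
\noindent\textbf{Table of Notations}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{9.5cm}|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$n$, $w$, $W$ & Number, weights and total weight of the voters\\ \hline
$m$, $D$, $T$ & Number, weights and total weight of the delegators\\ \hline
$q$, $\mu$, $\beta$ & $1-p$, \ $2p-1$, \ $\frac12\log(p/q)$\\ \hline
$P^c(B)$, $P^d(B\mid D)$ & Probability that $B$ wins without and with delegation\\ \hline
$J(w)$, $J(w,D)$ & Safety index without and with delegation\\ \hline
$F(\lambda)$ & Safety index with $\lambda$ delegators of weight $d$\\ \hline
$d^*$, $\lambda^*$ & Critical weight and critical number of delegators\\ \hline
\end{tabular}
\end{center}

\end{document}
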